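# The Optimal Bayes Risk of the Bayesian BTL Model with a Fixed Number of Edges and the Price of Planarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation in the Bayesian Bradley–Terry–Luce (BTL) model when both the number of comparisons and the number of distinct pairs compared are limited. The $k$ skills have independent, identical Gamma priors of shape $a$, and the distortion is $\|\cdot\|_r^r$ with $r\ge1$. The design is nonadaptive and uses $m$ comparisons per item on average. For large $m$, and $k$ at least a fixed power of $m$, we determine the optimal Bayes risk within constant factors for every fixed average degree $d>2$, both over all comparison graphs and over planar ones.

Over all graphs, the risk per item has order $m^{-\min\{r/2,\,a\lfloor d\rfloor\}}$, with an extra factor $\log m$ when the two exponents coincide. This shows when, and by how much, the order $m^{-r/2}$ of the lower bound of Alsan, Prasad and Tan can be improved. We also answer, up to constant factors, their question about planar graphs. For $2<d<6$, planarity costs only a constant factor. With $3k-6$ edges and squared error, it costs a factor of order $\log m$ if $1/6<a<1/5$, a factor of order $\log\log m$ if $a=1/5$, and a constant factor for every other $a$. The results extend to the model with a known home-field advantage.

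## I. Introduction

Sports leagues, preference surveys and other ranking systems often collect their data as pairwise comparisons. The BTL model [1] gives item $u$ a positive skill $\lambda_u$ and lets it beat item $v$ with probability $\lambda_u/(\lambda_u+\lambda_v)$. In the Bayesian version of Caron and Doucet [2], the skills are independent Gamma variables. The pairs that are compared form the *comparison graph*. Setting up a new pairing may cost more than repeating an old one, so it is natural to limit the number of edges as well as the number of comparisons.

Alsan, Prasad and Tan [3] derived Bayesian Cramér–Rao bounds for this model, and information-theoretic bounds based on [4]. The latter depend on a design only through the number of comparisons involving each item. With $mk$ comparisons and distortion $\|\cdot\|_r^r$, their smallest value has order $km^{-r/2}$, and all regular graphs with equal edge weights attain that value. The authors asked for matching upper bounds. They also asked whether planar graphs do better than non-planar graphs with the same number of edges.

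For deterministic skills, the role of the graph has been studied in depth. Shah et al. [5] gave minimax bounds in terms of the Laplacian spectrum. Hendrickx, Olshevsky and Saligrama [6] and Chen [7] related the error to effective resistances, and entrywise guarantees on general graphs were recently obtained in [8], [9]. These results take the skills as fixed or their ratios as bounded, whereas a Gamma prior produces arbitrarily weak items.

The closest work on design minimizes the average resistance of a network with a given number of unit resistors; see Bailey and Cameron [10] and Johnson and Walters [11]. In that problem planarity costs little, since a star with parallel edges is within a factor of about two of the optimum [11, Sec. 3]. Planar graphs of bounded degree do have logarithmically large resistances [12] and recurrent limits [13], but large degrees or weights can remove this obstruction [14]. We allow arbitrary degrees and weights, so these results do not yield a penalty for planarity in our setting.

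### A. Main Contributions

We consider nonadaptive designs with $mk$ comparisons and a fixed average degree $d>2$, where $m$ is large and $k$ is at least a fixed power of $m$. We answer two questions up to constant factors.

- **(q.1)** What is the smallest Bayes risk of such a design?
- **(q.2)** How does the answer change if the comparison graph must be planar?

Theorem 1 in Section III answers (q.1). The order $km^{-r/2}$ of [3] is attainable if and only if $a\lfloor d\rfloor>r/2$. If $a\lfloor d\rfloor<r/2$, the lower bound improves to $km^{-a\lfloor d\rfloor}$, and this order is attained. The cause is that all the opponents of an item may be very weak.

Theorem 2 in Section IV answers (q.2). Planarity costs an unbounded factor only at the largest planar edge density, and only if $10a\le r\le12a$. We determine the factor throughout this range. The lower bound rests on a dichotomy from Euler's formula: either many items have at most five opponents, or most of the graph lies in flat two-dimensional regions. A family of weighted triangulations balances the two effects optimally.

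To our knowledge, neither optimum has been determined before. Several ingredients are borrowed. Proposition 1 combines the van Trees argument [15] with a small-ball estimate in the spirit of [4], and Proposition 2 rests on the Brascamp–Lieb inequality [16]. An item with weak opponents is analogous to a local trap in the random conductance model [17]. Graphs of large girth are used for deterministic resistances in [11]. Increasing the weights along a tree-like planar graph is an idea from [14], and joining good circuits into a backbone is standard in planar percolation [18].

Section V treats home-field advantage. The proofs of the propositions are in the Appendices.

## II. Preliminaries

Throughout, $a,b>0$, $r\ge1$ and $d>2$ are fixed real numbers, and
$$p:=r/2,\qquad q:=\max\{1,p\}.$$
The letters $c$ and $C$ denote positive constants that depend only on these parameters and may change from line to line. "Bounded" means bounded by such a constant, and $f\asymp g$ means $cg\le f\le Cg$. We write $[k]=\{1,\dots,k\}$, and $\mathcal G(\cdot;\alpha,\beta)$ is the Gamma density with shape $\alpha$ and rate $\beta$.

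### A. The Bayesian BTL Model

*1) Skills and data.* The skills $\Lambda_1,\dots,\Lambda_k$ are independent with density $\mathcal G(\cdot;a,b)$. A *design* is a symmetric matrix $\mathbf N=(n_{uv})$ of nonnegative integers with zero diagonal, fixed in advance. Its graph has an edge $uv$ whenever $n_{uv}>0$. Items $u$ and $v$ are compared $n_{uv}$ times. Given the skills, the outcomes are independent, and $u$ wins each with probability $\Lambda_u/(\Lambda_u+\Lambda_v)$. We write $\boldsymbol\Omega$ for the data and $\Omega_u$ for the number of wins of $u$.

*2) Bayes risk.* For the distortion $\|\cdot\|_r^r$, the Bayes risk is
$$R_{\mathrm B}(\mathbf N)=\sum_{v\in[k]}\rho_v,\qquad \rho_v:=\inf_{\varphi}\mathbb E|\Lambda_v-\varphi(\boldsymbol\Omega)|^r .$$
It depends on $b$ only through a factor $b^{-r}$, so we take $b=1$ from now on.

Let $R_d(k,m)$ be the minimum of $R_{\mathrm B}$ over designs with at most $mk$ comparisons and at most $d(k-2)/2$ edges. For $d\le6$, let $R_d^{\mathrm{pl}}(k,m)$ be the same minimum over designs with a planar graph. The value $d=6$ allows $3k-6$ edges, so $R_6^{\mathrm{pl}}$ is the optimum over all planar graphs.

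*3) Rate functions.* For an integer $j\ge1$ and $x\ge0$, set
$$\phi_j(x):=\int_0^1(1+xt)^{-p}\,ja\,t^{ja-1}\,dt .$$
This function decreases in $x$. It satisfies $\phi_j(x)\ge(1+x)^{-p}$, and $\phi_j(yx)\ge y^{-p}\phi_j(x)$ for $y\ge1$. Splitting the integral at $1/m$ gives, for fixed $j$ and $m\ge2$,
$$\phi_j(m)\asymp\begin{cases}m^{-p},&ja>p,\\ m^{-p}\log m,&ja=p,\\ m^{-ja},&ja<p.\end{cases}\tag{1}$$
We also set
$$Q:=2+m^p\phi_5(m).\tag{2}$$
For large $m$, the order of $\log Q$ is $1$, $\log\log m$ or $\log m$ according as $5a>p$, $5a=p$ or $5a<p$.

### B. The Posterior as an Electrical Network

Let $T_u=\log\Lambda_u$. The posterior density of $\mathbf T$ is $e^{-U}$, where
$$U(\mathbf t)=\sum_u\big(e^{t_u}-(a+\Omega_u)t_u\big)+\sum_{u<v}n_{uv}\log(e^{t_u}+e^{t_v})+\text{const}.$$
The Hessian $\mathbf J=\nabla^2U(\mathbf T)$ does not depend on the data:
$$\mathbf h^T\mathbf J\mathbf h=\sum_u\Lambda_uh_u^2+\sum_{u<v}\kappa_{uv}(h_u-h_v)^2,\qquad \kappa_{uv}:=\frac{n_{uv}\Lambda_u\Lambda_v}{(\Lambda_u+\Lambda_v)^2}.\tag{3}$$
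On every edge,
$$\kappa_{uv}\le n_{uv}\min\Big\{\frac14,\frac{\Lambda_u}{\Lambda_v}\Big\},\qquad \frac1{\kappa_{uv}}\le\frac4{n_{uv}}\cdot\frac{\max\{\Lambda_u,\Lambda_v\}}{\min\{\Lambda_u,\Lambda_v\}}.\tag{4}$$
For fixed data, the posterior density is at most a multiple of the prior density, and $\nabla U$ and $\mathbf J$ grow at most linearly in the skills. This justifies the integrations by parts below.

Give each edge $uv$ the conductance $\kappa_{uv}$, and join each item $u$ to an additional *ground* vertex by the conductance $\Lambda_u$. Then
$$g_v:=[\mathbf J^{-1}]_{vv}$$
is the effective resistance from $v$ to the ground.

### C. Known Results

We use the following facts.

- *Thomson's principle* [19, Ch. 2]. The effective resistance between two vertices is the least energy $\sum_e\vartheta_e^2/\kappa_e$ of a unit flow $\vartheta$ between them. Effective resistance satisfies the triangle inequality.
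- *The Brascamp–Lieb inequality* [16, Thm. 4.1]. Let $e^{-U}$ be a probability density on a Euclidean space, with $U\in C^2$ and $\nabla^2U\succ0$. Every $F\in C^1$ of finite variance satisfies $\operatorname{Var}F\le\mathbb E[\nabla F^T(\nabla^2U)^{-1}\nabla F]$.
- *The Erdős–Sachs theorem* [20]. For integers $j,g\ge3$, there is a $j$-regular graph of girth at least $g$ with at most $4j^g$ vertices.

## III. Main Analytical Results

### A. The Optimal Risk with a Fixed Number of Edges

We first state the answer to (q.1), and prove it at the end of this subsection.

**Theorem 1.** *Fix $a,b>0$, $r\ge1$ and $d>2$. There are constants $m_0$ and $K$ such that, for all $m\ge m_0$ and $k\ge m^K$,*
$$R_d(k,m)\asymp k\,\phi_{\lfloor d\rfloor}(m).$$
*The lower bound holds for every $k\ge4$, and the upper bound is attained by a connected design.*

The proof uses three propositions. The first two bound the risk of a single item and are proved in Appendices A and B.

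**Proposition 1.** *Consider any design and any item $v$.*

*(i) For every $\mathbf h\in\mathbb R^k$ with $h_v=1$,*
$$\rho_v\ge c\Big(\sum_uh_u^2+\sum_{u<w}n_{uw}(h_u-h_w)^2\Big)^{-p}.$$

*(ii) Let $j\ge1$ be a fixed integer. If $v$ has at most $j$ neighbors, then $\rho_v\ge c\,\phi_j\big(\sum_un_{uv}\big)$, where $c$ may depend on $j$.*

**Proposition 2.** *For any design and any item $v$,*
$$\rho_v\le C\,\widetilde{\mathbb E}\big[\min\{1,g_v\}^p\big].$$
*Under $\widetilde{\mathbb E}$ the skills are independent, $\Lambda_v$ has density $\mathcal G(\cdot;a+r,1)$, and the other skills keep their priors.*

Call a design on $N$ items a *block* if its graph is connected, it uses at most $mN/2$ comparisons, and $m^{p+1}\le N\le m^C$. The next proposition is proved in Appendices C and D.

**Proposition 3.** *For all large $m$, the following blocks exist.*

*(i) If $d\ge3$: a block with a non-planar $\lfloor d\rfloor$-regular graph, equal edge weights, and $R_{\mathrm B}\le CN\phi_{\lfloor d\rfloor}(m)$.*

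*(ii) If $2<d<6$: a planar block of average degree at most $d$, with $R_{\mathrm B}\le CN\phi_{\lfloor d\rfloor}(m)$.*

*(iii) A planar block with $R_{\mathrm B}\le CN\big[\phi_6(m)+(m^{-1}\log Q)^p\big]$.*

*Proof of Theorem 1.* Suppose that at least $\varepsilon k$ items have at most $j$ neighbors, where $0<\varepsilon\le1$. Since $\sum_v\sum_un_{uv}\le2mk$, at least $\varepsilon k/2$ of these items take part in at most $4m/\varepsilon$ comparisons. Proposition 1(ii) gives
$$R_{\mathrm B}\ge c\,\varepsilon k\,\phi_j(4m/\varepsilon)\ge c\,\varepsilon^{1+p}k\,\phi_j(m).\tag{5}$$
Take $j=\lfloor d\rfloor$. At most $dk/(j+1)$ items have more than $j$ neighbors, so (5) applies with $\varepsilon=1-d/(j+1)>0$. This proves the lower bound.

For the upper bound, take a block from Proposition 3(i) or (ii). Choose $K$ so that $N\le km^{-p}$, and form $\lfloor(1-m^{-p})k/N\rfloor$ disjoint copies of the block. The number $k_0$ of remaining items lies between $km^{-p}$ and $2km^{-p}$. Connect the copies and the remaining items by bridges, with one comparison on each bridge.

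The design has at most $mk/2+k\le mk$ comparisons. Its number of edges is at most
$$\frac{d(k-k_0)}2+k_0+\frac kN\le\frac{d(k-2)}2$$
for large $m$, because $d>2$, $k/N\le k_0/m$ and $k_0\ge m$.

Estimate the skills in each copy from the data of that copy. The remaining items contribute at most $Ck_0\le Ckm^{-p}\le Ck\phi_j(m)$ to the risk. ∎

### B. Discussions

*1) Comparison with earlier bounds.* By (1), the order $km^{-r/2}$ in [3] is attainable exactly when $a\lfloor d\rfloor>r/2$. For squared error, the condition is $\lfloor d\rfloor>1/a$. Below the threshold, the bound of [3] is too small by a power of $m$, however the comparisons are allocated to the edges.

*2) The number of items.* Comparisons carry no information about the common scale of the skills. Indeed, Proposition 1(i) with $\mathbf h=(1,\dots,1)$ gives $\rho_v\ge ck^{-p}$ for every design. Hence the upper bounds cannot hold unless $k$ grows at least as some power of $m$. We have not optimized the power.

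## IV. Effect of Planarity on the Bayes Risk

The next theorem answers (q.2).

**Theorem 2.** *Fix $a,b>0$, $r\ge1$ and $2<d\le6$. There are constants $m_0$ and $K$ such that the following hold for all $m\ge m_0$ and $k\ge m^K$.*

*(i) If $d<6$, then $R^{\mathrm{pl}}_d(k,m)\asymp R_d(k,m)$.*

*(ii) For $d=6$, that is, over all planar graphs,*
$$\frac{R_6^{\mathrm{pl}}(k,m)}{k}\asymp\phi_6(m)+\Big(\frac{\log Q}m\Big)^{p}\asymp\begin{cases}m^{-r/2},&r<10a,\\ m^{-r/2}(\log\log m)^{r/2},&r=10a,\\ m^{-r/2}(\log m)^{r/2},&10a<r<12a,\\ m^{-r/2}(\log m)^{\max\{1,r/2\}},&r=12a,\\ m^{-6a},&r>12a.\end{cases}\tag{6}$$

*The lower bound in (6) holds for every $k\ge4$. The upper bounds are attained by connected designs.*

Setting $r=2$ in Theorems 1 and 2 gives the following comparison.

**Corollary 1.** *For squared error, large $m$ and $k\ge m^K$, the optimal risks per item with at most $3k-6$ edges have the following orders.*

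| Shape | All graphs | Planar graphs | Ratio |
|---|---|---|---|
| $a>1/5$ | $1/m$ | $1/m$ | $1$ |
| $a=1/5$ | $1/m$ | $(\log\log m)/m$ | $\log\log m$ |
| $1/6<a<1/5$ | $1/m$ | $(\log m)/m$ | $\log m$ |
| $a=1/6$ | $(\log m)/m$ | $(\log m)/m$ | $1$ |
| $a<1/6$ | $m^{-6a}$ | $m^{-6a}$ | $1$ |

Inequality (5) penalizes a graph with many vertices of degree at most five. The next proposition, proved in Appendix E, penalizes a planar graph with few of them. It places no restriction on the degrees or on the allocation of the comparisons.

**Proposition 4.** *Consider a planar design with $k\ge4$ items and at most $mk$ comparisons. Suppose that at most $\varepsilon k$ items have five or fewer neighbors. If $L$ is an integer with $3\le L\le m^{1/3}$ and $152\,\varepsilon L^2\le1$, then*
$$R_{\mathrm B}\ge ck\Big(\frac{\log L}m\Big)^p .$$

*Proof of Theorem 2.* Joining planar graphs by bridges preserves planarity. The construction in the proof of Theorem 1, applied to the blocks of Proposition 3(ii) and (iii), therefore gives the upper bounds. Since $R_d^{\mathrm{pl}}\ge R_d$, Theorem 1 completes part (i) and gives $R_6^{\mathrm{pl}}\ge ck\phi_6(m)$.

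It remains to show that every planar design satisfies $R_{\mathrm B}\ge ck(m^{-1}\log Q)^p$. If $5a>p$, then $Q$ is bounded, and the claim follows from $\phi_6(m)\ge cm^{-p}$.

Suppose that $5a\le p$, so that $Q\to\infty$ as $m\to\infty$. Set $\varepsilon=Q^{-1/(2+2p)}$. If at least $\varepsilon k$ items have five or fewer neighbors, then (5) and (2) give
$$R_{\mathrm B}\ge ckQ^{-1/2}\phi_5(m)\ge ckm^{-p}Q^{1/2}\ge ck\Big(\frac{\log Q}m\Big)^p .$$
Otherwise, apply Proposition 4 with
$$L=\big\lfloor\min\{m^{1/3},(152\varepsilon)^{-1/2}\}\big\rfloor .$$
For large $m$ we have $L\ge3$. Also $\log L\ge c\log Q$, because $Q\le2+m^p$. This proves the claim. The five cases in (6) follow from (1) and (2). ∎

In the regime of the theorems, the answers to our two questions are as follows.

- **(a.1)** The optimal exponent of $1/m$ is $\min\{r/2,\,a\lfloor d\rfloor\}$. For $d\ge3$, the optimal order is attained by designs built from regular graphs of large girth.
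- **(a.2)** These designs are non-planar, so for $d\ge3$ no planar design beats the best non-planar one by more than a constant factor. The best planar design loses an unbounded factor exactly when $d=6$ and either $10a\le r<12a$ or $r=12a>2$.

## V. Extension to the BTL Model with Home-Field Advantage

In this model [2], [3], an item $u$ playing at home beats $v$ with probability $\theta\Lambda_u/(\theta\Lambda_u+\Lambda_v)$.

**Corollary 2.** *Let $\theta\ge1$ be fixed and known. Theorems 1 and 2 remain true for every nonadaptive assignment of venues, with constants that also depend on $\theta$.*

*Proof.* The Hessian still has the form (3) and does not depend on the data. A comparison with $u$ at home now contributes $\theta\Lambda_u\Lambda_v/(\theta\Lambda_u+\Lambda_v)^2$ to $\kappa_{uv}$. This is within a factor $\theta$ of its former contribution, so (4) holds up to a factor $\theta$. The proofs use the conductances only through (3) and (4). ∎

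## VI. Conclusions

For fixed average degree above two, a large budget per item and polynomially many items, we determined the order of the optimal Bayes risk over nonadaptive designs, with and without planarity. The risk depends on the number of distinct opponents of an item as well as on its number of comparisons. In a planar graph, giving almost every item six opponents forces a two-dimensional geometry, and this is the source of the logarithmic penalty.

Three problems remain open. Our results do not compare leading constants when the planar and unrestricted optima have the same order. They do not cover average degree two, and hence do not cover trees. Finally, an adaptive design could spend more comparisons on items whose opponents turn out to be weak, which may move the thresholds.

## Appendix A: Proof of Proposition 1

*Part (i).* Let $f$ be the posterior density of $T_v$. Derivatives of $e^{-U}$ in the other coordinates integrate to zero, and $h_v=1$. Hence
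$$f'(t_v)=-\int(\mathbf h^T\nabla U)\,e^{-U}\prod_{u\ne v}dt_u ,$$
and so
$$2\max f\le\int|f'|\le\mathbb E\big[|\mathbf h^T\nabla U|\,\big|\,\boldsymbol\Omega\big].$$
Integration by parts gives $\mathbb E[(\mathbf h^T\nabla U)^2]=\mathbb E[\mathbf h^T\mathbf J\mathbf h]=:\mathcal I$. By the Cauchy–Schwarz inequality, every estimator $\widehat T$ satisfies
$$\mathbb P\big[|T_v-\widehat T|\le t\big]\le2t\,\mathbb E[\max f]\le t\sqrt{\mathcal I}.$$

Take $t=1/(2\sqrt{\mathcal I})$, which is bounded because $\mathcal I\ge\mathbb E\Lambda_v=a$. Let $\lambda_*$ be the lower quartile of the prior. With probability at least $1/4$, both $|T_v-\widehat T|>t$ and $\Lambda_v\ge\lambda_*$. On this event,
$$|\Lambda_v-e^{\widehat T}|\ge\lambda_*(1-e^{-t})\ge ct .$$
It suffices to consider positive estimators of $\Lambda_v$, so
$$\rho_v\ge c\,\mathcal I^{-p}.\tag{7}$$
By (3) and (4), $\mathcal I\le a\sum_uh_u^2+\frac14\sum_{u<w}n_{uw}(h_u-h_w)^2$. This proves (i).

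*Part (ii).* Reveal the skills $\lambda_u$, $u\ne v$, to the estimator. This cannot increase the risk. Since $\mathcal G(\cdot;a,1)\ge c\,\mathcal G(\cdot;a+1,2)$, the conditional risk is at least $c$ times the conditional risk under the prior $\mathcal G(\cdot;a+1,2)$ for $\Lambda_v$.

Apply the argument leading to (7) to this one-dimensional problem. Now $U''=2\Lambda_v+\sum_u\kappa_{uv}$ and $\mathbb E[1/\Lambda_v]=2/a$, so (4) gives
$$a+1\le\mathcal I\le a+1+\frac2a\sum_un_{uv}\lambda_u .$$
Averaging over the revealed skills, we obtain
$$\rho_v\ge c\,\mathbb E\Big[\Big(1+\Lambda^*\sum_un_{uv}\Big)^{-p}\Big],$$
where $\Lambda^*$ is the maximum of $j$ independent skills. The density of $\Lambda^*$ is at least $ct^{ja-1}$ on $(0,1)$. This proves (ii). ∎

## Appendix B: Proof of Proposition 2

Reweight the joint law of the skills and the data by $\Lambda_v^r/\mathbb E\Lambda_v^r$. The resulting law $\widetilde{\mathbb P}$ is the BTL model in which $\Lambda_v$ has shape $a+r$. Its posterior potential, again denoted by $U$, has the same Hessian $\mathbf J$. For every estimator $\varphi$,
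$$\mathbb E|\Lambda_v-\varphi|^r=\mathbb E[\Lambda_v^r]\;\widetilde{\mathbb E}\,|1-\varphi/\Lambda_v|^r.\tag{8}$$

Fix the data and work under the reweighted posterior. Let $f=e^{-V}$ be the density of $T_v$, and write $\mathbf t=(x,y)$ with $x=t_v$. The derivatives $U_x$ and $U_{xx}$ are bounded in $y$, locally uniformly in $x$. We may therefore differentiate under the integral and apply the Brascamp–Lieb inequality in $y$:
$$\begin{aligned}V''(x)&=\widetilde{\mathbb E}[U_{xx}\mid x,\boldsymbol\Omega]-\widetilde{\operatorname{Var}}(U_x\mid x,\boldsymbol\Omega)\\&\ge\widetilde{\mathbb E}[U_{xx}-U_{xy}U_{yy}^{-1}U_{yx}\mid x,\boldsymbol\Omega]=\widetilde{\mathbb E}[1/g_v\mid x,\boldsymbol\Omega].\end{aligned}\tag{9}$$
The last step is the Schur complement formula. In particular, $V$ is convex. Let $x_0$ be the mode of $f$, and put $M=f(x_0)$.

*A lower bound on $g_v$.* Let $I$ be the interquartile interval of $f$. If $x\in I$ and $V'(x)>0$, convexity gives
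$$\frac14\le\int_x^\infty f\le\frac{f(x)}{V'(x)}.$$
With the symmetric argument, this shows that $|V'|\le4M$ on $I$. By (9),
$$\widetilde{\mathbb E}\big[\mathbf 1\{T_v\in I\}/g_v\,\big|\,\boldsymbol\Omega\big]\le\int_IV''f\le8M^2 .$$
The interval $I$ has probability $1/2$. Markov's inequality now shows that $g_v\ge1/(32M^2)$ with posterior probability at least $1/4$. Hence
$$\widetilde{\mathbb E}\big[\min\{1,g_v\}^p\,\big|\,\boldsymbol\Omega\big]\ge c\min\{1,M^{-r}\}.\tag{10}$$

*An upper bound on the loss.* Suppose that $f(x_0+t)=Me^{-s}$ with $s>0$. Log-concavity gives $1\ge M|t|(1-e^{-s})/s$, and so $M|t|\le1+s$. Thus $f(x_0+t)\le Me^{1-M|t|}$ for all $t$.

If $M\ge2r$, choose $\varphi=e^{x_0}$. Then
$$\widetilde{\mathbb E}\big[|1-\varphi/\Lambda_v|^r\,\big|\,\boldsymbol\Omega\big]\le\int|t|^re^{r|t|}\,Me^{1-M|t|}\,dt\le CM^{-r}.$$
If $M<2r$, choose $\varphi=0$, for which the left side equals $1$.

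In both cases the left side is at most $C\min\{1,M^{-r}\}$. Combine this with (10), average over the data, and use (8). ∎

## Appendix C: Proof of Proposition 3(i)

In Appendices C and D, we fix a target item $v$ and work under $\widetilde{\mathbb P}$. The $L^q$ norm under this law is $\|\cdot\|_q$. We set
$$H:=\lceil(p+1)\log_2m\rceil .$$
For a set $A$ of at least $i$ items, let $\mu_i(A)$ be the $i$-th smallest skill in $A$, and let
$$\sigma_i(A):=\max_{u\in A}\Lambda_u\big/\mu_i(A).$$
An *$i$-fan* at $v$ is a family of $i$ nontrivial paths that start at $v$ and are otherwise vertex-disjoint.

**Lemma 1.** *Let $A$ have bounded size, and let $1\le i\le|A|$.*

*(a) If $ia>q$, then $\|\sigma_i(A)\|_q\le C$ and $\|1/\mu_i(A)\|_q\le C$.*

*(b) Suppose that $v\in A$ and that every edge within $A$ carries at least $cm$ comparisons. There is a random variable $X$ with $\widetilde{\mathbb E}[\min\{1,X\}^p]\le C\phi_i(m)$ such that every $i$-fan at $v$ within $A$ contains a path of total resistance at most $X$.*

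*Proof.* The skills are independent and have finite positive moments of all orders. They also satisfy $\widetilde{\mathbb P}[\Lambda_u\le x]\le Cx^a$ for all $x>0$. A union bound gives $\widetilde{\mathbb P}[\mu_i(A)\le x]\le Cx^{ia}$.

If $\sigma_i(A)>t\ge1$, then there are an item $w\in A$ and $i$ other items of $A$ with skills below $\Lambda_w/t$. Conditioning on $\Lambda_w$ and taking a union bound gives
$$\widetilde{\mathbb P}[\sigma_i(A)>t]\le Ct^{-ia}.\tag{11}$$
These two tail bounds prove (a).

For (b), at most $i-1$ items of $A$ have skill below $\mu_i(A)$. Some path of the fan avoids all of them, except possibly $v$. By (4), its resistance is at most
$$X:=\frac Cm\Big(\sigma_i(A)+\frac{\max_{u\in A}\Lambda_u}{\Lambda_v}\Big).$$
The second term in parentheses has a bounded $p$-th moment, because $\Lambda_v$ has shape $a+r>p$. It therefore contributes at most $Cm^{-p}\le C\phi_i(m)$.

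For the first term, let $F(t)=(1+mt)^{-p}$. Then $\min\{1,\sigma_i(A)/m\}^p\le2^pF(1/\sigma_i(A))$, and (11) gives
$$\widetilde{\mathbb E}\,F(1/\sigma_i(A))\le F(1)+C\int_0^1|F'(t)|\,t^{ia}\,dt\le C\phi_i(m).\qquad∎$$

*The block.* Let $j=\lfloor d\rfloor\ge3$ and $s=\min\{1,a/4\}$. Fix an integer $\ell\ge1$ with $2^{\ell-1}s>p$. Take a connected $j$-regular graph of girth greater than $2(\ell+H)+1$ from the Erdős–Sachs theorem, and put $\lfloor m/j\rfloor$ comparisons on each edge.

The graph has between $2^H$ and $m^C$ vertices, so this design is a block. It is non-planar, since a planar graph of girth at least six has average degree below three.

*Resistance of a binary tree.* The ball of radius $\ell+H$ about $v$ is a tree. Below each vertex $w$ at depth $\ell$, fix a complete binary subtree of height $H$ rooted at $w$. These subtrees are disjoint and do not contain $v$.

Put $\xi_u=\max\{\Lambda_u,1/\Lambda_u\}$ and $\gamma=2/\lfloor m/j\rfloor$. By (4), an edge $uu'$ has resistance at most $\gamma(\xi_u^2+\xi_{u'}^2)$. For a vertex $u$ of one of the subtrees, let $Z_u$ be $\gamma\xi_u^2$ plus the effective resistance from $u$ to the ground, using only $u$ and its descendants in that subtree.

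At a leaf, $Z_u\le C\xi_u^2$. If $u$ has children $u'$ and $u''$, split a unit flow between them in inverse proportion to $Z_{u'}$ and $Z_{u''}$. This gives
$$Z_u\le2\gamma\xi_u^2+\frac{Z_{u'}Z_{u''}}{Z_{u'}+Z_{u''}}\le2\gamma\xi_u^2+\frac12\sqrt{Z_{u'}Z_{u''}} .$$
Let $\zeta_h$ be the value of $\widetilde{\mathbb E}Z_u^s$ at height $h$ above the leaves. Since $s\le1$ and $2s<a$, we have $\zeta_0\le C$. The Cauchy–Schwarz inequality gives
$$\zeta_h\le Cm^{-s}+2^{-s}\zeta_{h-1}.$$
Hence $\zeta_H\le Cm^{-s}$, and $\widetilde{\mathbb P}[Z_w>t/m]\le Ct^{-s}$ for every root $w$.

*Conclusion.* Each of the $j$ branches at $v$ contains at least $2^{\ell-1}$ roots, and their variables $Z_w$ are independent. In branch $i$, choose the root $w_i$ with the smallest $Z_w$. Since $2^{\ell-1}s>p$, we get $\widetilde{\mathbb E}Z_{w_i}^p\le Cm^{-p}$.

The paths from $v$ to $w_1,\dots,w_j$ form a $j$-fan within the ball of radius $\ell$. Lemma 1(b) gives $g_v\le X+\max_iZ_{w_i}$. Proposition 2 now yields $\rho_v\le C\phi_j(m)$. ∎

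## Appendix D: Proof of Proposition 3(ii) and (iii)

Fix an integer $D$ with $Da>q$, and put $B=3D+3$. Let $W=2$ for part (ii), and let $W=\lceil Q\rceil$ for part (iii). The constants below do not depend on $H$ or $W$.

### Step 1: The triangulations

Take concentric cycles $O_0,\dots,O_H$, where $O_h$ has length $6\cdot2^{H-h}$. Join vertex $i$ of $O_{h+1}$ to vertices $2i-1$, $2i$ and $2i+1$ of $O_h$. Join all vertices of $O_H$ to a new vertex, the *pole*.

Take two copies of this triangulated disc. Join vertex $i$ of the first copy of $O_0$ to vertices $i$ and $i+1$ of the second copy. The result is a triangulation of the sphere, which we call the *base*. Its degrees are $5$ or $6$ on $O_0$, are $6$ or $7$ on $O_1,\dots,O_{H-1}$, and are $6$ on $O_H$ and at the poles.

A base face between $O_h$ and $O_{h+1}$ has *level* $h$. Faces at a pole have level $H$, and faces between the two discs have level $0$. Three properties follow from the construction.

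- There are at most $C2^{H-h}$ faces of level $h$.
- The levels of two faces with a common vertex differ by at most one.
- Every face is linked to the first pole by a sequence of faces in which consecutive faces share a vertex and each level occurs at most three times.

Subdivide every base face regularly into $W^2$ triangles to obtain the *coarse* triangulation. Subdivide every coarse face into $B^2$ triangles to obtain a triangulation $G$. Every vertex of $G$ that is not a base vertex has degree six. The level $h(u)$ of a vertex $u$ of $G$ is the largest level of a base face containing it.

### Step 2: The comparison graphs

Put $G_6=G$. The sparser graphs come from the classical truncation, expansion and snub operations on $G$.

A *corner* is a pair $(u,f)$, where $u$ is a vertex of the face $f$ of $G$. Join the corners at $u$, in cyclic order, into a cycle $K_u$. Suppose that the directed edge $u\to w$ has the face $f$ on its left and the face $f'$ on its right. Its two *sides* are $(u,f)(w,f)$ and $(u,f')(w,f')$, and its *diagonal* is $(u,f)(w,f')$. These do not depend on the direction of the edge. Every corner lies on two sides and one diagonal. Define:

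- $G_3$: the cycles $K_u$ and the diagonals;
- $G_4$: the cycles $K_u$ and the sides;
- $G_5$: the cycles $K_u$, the sides and the diagonals.

Each of these graphs $G_j$ is $j$-regular. It is also planar, as one sees by drawing $K_u$ as a small circle around $u$.

If $2<d<3$, obtain $G_2$ from $G_3$ by inserting $\lceil1/(d-2)\rceil$ new vertices into every edge of every cycle $K_u$. The new vertices are counted as part of $K_u$. The average degree of $G_2$ is at most $d$.

For $G_6$, set $K_u=\{u\}$. In every case, we say that the vertices of $K_u$ lie *over* $u$, and we give them the level $h(u)$. The vertices over a connected subgraph of $G$ induce a connected subgraph of $G_j$.

We use $G_{\lfloor d\rfloor}$ for part (ii) and $G_6$ for part (iii). The graph has $N\asymp2^HW^2$ vertices, and $m^{p+1}\le N\le m^C$. Put $\lfloor c_0m(3/2)^h\rfloor$ comparisons on each edge, where $h$ is the larger level of its endpoints. The total is at most
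$$Cc_0mW^2\sum_{h=0}^H2^{H-h}(3/2)^h\le mN/2$$
for a small constant $c_0$. For large $m$, the design is therefore a block, and an edge of level $h$ carries at least $cm(3/2)^h$ comparisons.

### Step 3: A backbone that avoids weak items

For a coarse vertex $x$, let $S_x$ be the part of $G$ in the coarse faces containing $x$. It consists of five, six or seven triangular sectors of side $B$. Let $e_i$ be the unit vectors along its spokes, indexed cyclically. A vertex in a sector has the form $\alpha e_i+\beta e_{i+1}$, with integers $\alpha,\beta\ge0$ and $\alpha+\beta\le B$. Its *radius* is $\alpha+\beta$. The vertices of a given positive radius form a cycle, which we call a *ring*.

Let $A_x$ be the set of vertices over $S_x$. These sets have bounded size, and each vertex belongs to a bounded number of them.

The $D$ rings of radii $2D+3,\dots,3D+2$ are disjoint. Hence, over at least one of them, all skills are at least $\mu_D(A_x)$. Let $\Gamma_x$ be the connected subgraph over the first such ring, and choose a vertex $\hat x\in\Gamma_x$ by a fixed rule. By (4), every edge of $\Gamma_x$ has resistance at most
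$$Y_x:=\frac Cm\Big(\frac23\Big)^{h(x)}\sigma_D(A_x).$$
Lemma 1(a) gives
$$\|Y_x\|_q\le\frac Cm\Big(\frac23\Big)^{h(x)},\qquad\|1/\Lambda_{\hat x}\|_q\le C.\tag{12}$$

If $x$ and $y$ are adjacent coarse vertices, then $\Gamma_x$ and $\Gamma_y$ intersect. To see this, use barycentric coordinates with sum $B$ in a coarse face $xyz$. The ring of radius $s$ about $x$ and the ring of radius $s'$ about $y$ both contain the point $(B-s,\,B-s',\,s+s'-B)$. Its coordinates are nonnegative for our radii.

For each coarse edge $xy$, choose a path from $\hat x$ to $\hat y$ in $\Gamma_x\cup\Gamma_y$. These paths have bounded length, and each edge lies on a bounded number of them. Routing a coarse flow $\vartheta$ along these paths therefore produces a flow of energy at most
$$C\sum_{xy}\vartheta_{xy}^2(Y_x+Y_y).\tag{13}$$

### Step 4: Resistance of the backbone

Inside one base face, the coarse graph is a triangular array of side $W\ge2$. With unit resistances, any two of its vertices have effective resistance at most $C\log W$.

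We recall the proof of this standard fact. The Laplacian of an $\ell\times\ell$ square grid has an orthonormal cosine eigenbasis, indexed by $0\le i,i'<\ell$. Its entries have absolute value at most $2/\ell$, and its eigenvalues are at least $4(i^2+i'^2)/\ell^2$. All resistances in the grid are thus at most
$$\sum_{(i,i')\ne(0,0)}\frac4{i^2+i'^2}\le C\log(2\ell).$$
The triangular array is covered by the three rhombi in which two specified barycentric coordinates are at most $\lfloor W/2\rfloor$. These rhombi have a common vertex, and each contains a spanning square grid. The fact follows.

Let $\mathcal R$ denote effective resistance in our network without the ground. If the coarse vertices $x$ and $y$ lie in a base face of level $h$, apply (13) to the deterministic flow just described. Minkowski's inequality and (12) give
$$\|\mathcal R(\hat x,\hat y)\|_q\le C\Big(\frac23\Big)^h\frac{\log W}m.$$
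Summing along sequences of faces that lead to the first pole, we obtain $\|\mathcal R(\hat x,\hat y)\|_q\le Cm^{-1}\log W$ for all coarse vertices $x$ and $y$.

Let $N_0\ge m$ be the number of coarse vertices. From $\hat x$, send a flow of strength $1/N_0$ to each $\hat y$, and from there to the ground. A vertex equals $\hat y$ for only a bounded number of $y$. By convexity of the energy,
$$g_{\hat x}\le\frac1{N_0}\sum_y\mathcal R(\hat x,\hat y)+\frac C{N_0^2}\sum_y\frac1{\Lambda_{\hat y}} .$$
Together with (12), this yields
$$\|g_{\hat x}\|_q\le C\,\frac{\log W}m.\tag{14}$$

### Step 5: Fans

Let the target item $v$ lie over $u\in G$. In a coarse face containing $u$, some barycentric coordinate of $u$ is at least $B/3$. Hence $u$ has radius at most $2D+2$ in some $S_x$.

*Fans in $G$.* We claim that $S_x$ contains a $(\deg u)$-fan at $u$ whose paths end at radius $B$. If $u=x$, use the spokes.

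Otherwise, write $u=\alpha e_0+\beta e_1$ with $\alpha\ge1$ and $\beta\ge0$. Lay the three sectors between $e_{-1}$ and $e_2$ flat as a half-hexagon, so that $e_2=e_1-e_0=-e_{-1}$. Follow the six lattice rays from $u$. Those in the directions $e_{-1},e_0,e_1,e_2$ reach radius $B$ without touching the diameter of the half-hexagon. Those in the directions $-e_0$ and $-e_1$ meet the diameter at $\beta e_2$ and $\alpha e_{-1}$. Continue these two outward along the spokes $e_2$ and $e_{-1}$, respectively. The six paths meet only at $u$, which proves the claim.

*Fans in $G_j$ for $j\le5$.* Let $w_i$ be the neighbors of $u$ in counterclockwise order. Let $f_i$ be the face $uw_iw_{i+1}$, and put $z_i=(u,f_i)$. If $v$ is a corner, choose the indices so that $v=z_0$. Start $j$ paths as follows.

- In $G_3$, use the diagonals at $z_{-1}$, $z_0$ and $z_1$, reaching $z_{\pm1}$ along $K_u$.
- In $G_2$, walk from $v$ in both directions along $K_u$ to the next corner, and use its diagonal.
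- In $G_4$, use
$$z_0\to(w_0,f_0),\qquad z_0\to(w_1,f_0),$$
$$z_0\to z_1\to(w_2,f_1),\qquad z_0\to z_{-1}\to z_{-2}\to(w_{-2},f_{-2}).$$
- In $G_5$, use these four paths and also $z_0\to(w_0,f_{-1})\to(w_{-1},f_{-1})$.

Since $\deg u\ge5$, the paths meet only at $v$ and end in distinct cycles $K_{w_i}$. Extend the path ending in $K_{w_i}$ through the cycles over the path of the fan in $G$ that begins with $uw_i$.

The only possible conflict occurs in $G_5$, where the fifth path uses one vertex of $K_{w_0}$. After this vertex is removed, $K_{w_0}$ is still connected and is still joined to every neighboring cycle by a side. The conflict can therefore be avoided. We obtain a $j$-fan at $v$ within $A_x$.

### Step 6: Conclusion

Let $i$ be the number of paths in the fan at $v$. Thus $i=j$ in $G_j$ for $j\le5$, and $i=\deg v$ in $G_6$. Each path passes over every radius from $2D+3$ to $B$, so it meets $\Gamma_x$. By Lemma 1(b) and the triangle inequality,
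$$g_v\le X+CY_x+g_{\hat x}.$$
Proposition 2, (12), (14) and $p\le q$ now give
$$\rho_v\le C\Big[\phi_i(m)+\Big(\frac{\log W}m\Big)^p\Big].$$
With $W=2$, this proves part (ii).

In $G_6$, only base vertices can have degree five, and there are at most $CN/W^2$ base vertices. All other vertices have a $6$-fan. Therefore
$$\frac{R_{\mathrm B}}N\le C\Big[\phi_6(m)+\frac{\phi_5(m)}{W^2}+\Big(\frac{\log W}m\Big)^p\Big].$$
For $W=\lceil Q\rceil$, the middle term is at most $m^{-p}$ by (2). This proves part (iii). ∎

## Appendix E: Proof of Proposition 4

Quadratic growth is a familiar property of planar graphs of nonnegative curvature [21]. We need a local version, which we prove directly.

**Lemma 2.** *Let $A$ be a nonempty set of vertices in a simple triangulation of the sphere with at least four vertices, and let $s\ge1$. Suppose that all vertices at distances $1,\dots,s-1$ from $A$ have degree six. Then at most $s\sum_{u\in A}\deg u$ vertices are at distance exactly $s$ from $A$.*

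*Proof.* Let $v$ be at distance $s$ from $A$, and let $x_0,\dots,x_s=v$ be a shortest path from $A$. For $0<i<s$, number the six neighbors of $x_i$ counterclockwise from $0$ to $5$, starting with $x_{i-1}$. Define the *turn* $\tau_i$ by letting $3+\tau_i$ be the number of $x_{i+1}$. Consecutive neighbors are adjacent, so every shortest path has $|\tau_i|\le1$. Define *directions* by $\delta_1=0$ and $\delta_{i+1}=\delta_i+\tau_i$.

Suppose that $\tau_i=\tau\in\{-1,1\}$. Then there is a vertex $y$ such that $x_{i-1}x_iy$ and $x_ix_{i+1}y$ are faces. Replacing $x_i$ by $y$ gives another shortest path from $A$ to $v$. In particular, $y$ has degree six. The two faces show that the turns change by
$$(\tau_{i-1},\ \tau,\ \tau_{i+1})\longmapsto(\tau_{i-1}+\tau,\ -\tau,\ \tau_{i+1}+\tau),$$
where entries with index $0$ or $s$ are omitted. Up to a common additive constant, this exchanges $\delta_i$ and $\delta_{i+1}$ and leaves the other directions unchanged.

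By repeated exchanges, every rearrangement of $(\delta_1,\dots,\delta_s)$ occurs, up to an additive constant, on a shortest path from $A$ to $v$. Consecutive directions on such a path differ by at most one. Hence any two of the $\delta_i$ differ by at most one.

The nondecreasing rearrangement thus gives a shortest path with at most one nonzero turn, and that turn equals $1$. Such a path is determined by its first directed edge and by one of $s$ possible turn sequences. ∎

*Proof of Proposition 4.* Add edges carrying no comparisons to extend the graph to a simple triangulation on the same vertex set. All degrees and distances below refer to this triangulation. It still has at most $\varepsilon k$ vertices of degree at most five.

*Most vertices lie in flat regions.* Let $S$ be the set of vertices whose degree is not six. All degrees are at least three, and Euler's formula gives $\sum_u(6-\deg u)=12$. Hence at most $3\varepsilon k$ vertices have degree above six, and
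$$|S|\le4\varepsilon k,\qquad\sum_{u\in S}\deg u=6|S|-12\le24\varepsilon k .$$
By Lemma 2 with $A=S$, the number of vertices within distance $2L$ of $S$ is at most
$$4\varepsilon k+24\varepsilon k\,L(2L+1)\le76\,\varepsilon L^2k\le k/2 .$$
Let $F$ be the set of the remaining vertices, so that $|F|\ge k/2$.

*Test vectors.* For $v\in F$, define the logarithmic cutoff
$$h^v_u:=\max\Big\{0,\ 1-\frac{\log(1+\operatorname{dist}(u,v))}{\log L}\Big\}.$$
Then $h^v_v=1$. Lemma 2 with $A=\{v\}$ gives
$$\sum_u(h_u^v)^2\le1+\sum_{s=1}^L6s\le7L^2 .$$

Fix an edge $uw$, and suppose that $h^v_u\ne h^v_w$ for some $v\in F$. Every such $v$ is within distance $L-1$ of $u$, so $u$ is at distance more than $L$ from $S$. By Lemma 2 with $A=\{u\}$, at most $6s$ vertices are at distance $s$ from $u$, for $1\le s\le L$. Moreover, if $\operatorname{dist}(u,v)=s$, then
$$|h_u^v-h_w^v|\le\frac1{\max\{1,s\}\log L}.$$
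Consequently, every edge $uw$ satisfies
$$\sum_{v\in F}(h_u^v-h_w^v)^2\le\frac{1+6\sum_{s=1}^L1/s}{(\log L)^2}\le\frac C{\log L}.\tag{15}$$

*Averaging.* Multiply (15) by $n_{uw}$ and sum over the edges. There are at most $mk$ comparisons, and $|F|\ge k/2$. Therefore
$$\frac1{|F|}\sum_{v\in F}\Big(\sum_u(h_u^v)^2+\sum_{u<w}n_{uw}(h_u^v-h_w^v)^2\Big)\le7L^2+\frac{Cm}{\log L}\le\frac{Cm}{\log L},$$
where the last step uses $L\le m^{1/3}$. Proposition 1(i) and the convexity of $x\mapsto x^{-p}$ give
$$R_{\mathrm B}\ge\sum_{v\in F}\rho_v\ge ck\Big(\frac{\log L}m\Big)^p.\qquad∎$$
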